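# AN INFORMATION BOUND FOR POLICY IMPROVEMENT IN THE COUNTABLE DISCOUNTED MARKOV DECISION MODEL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a continuous time Markov decision process with countable state space $\mathbf S$, countable action space $\mathbf A$ and discount rate $\alpha>0$. In state $i$ the action $a$ earns a return at rate $r(i,a)$ and moves the process to $j$ at rate $q_{ij}(a)$. The returns are bounded, and we normalize them by a shift and a change of scale. The first assumption below holds throughout. The second is used only where it is named.

ASSUMPTION 1. $q_{ij}(a)\ge0$ for $j\ne i$, $\ \sum_{j\ne i}q_{ij}(a)=-q_{ii}(a)<\infty$, and $0\le r(i,a)\le\alpha$.

ASSUMPTION 2. $|q_{ii}(a)|\le M$ for all $i$ and $a$, where $0<M<\infty$.

We describe the jumps by *events*. State $i$ has a countable set $L_i$ of events, and the event $l$ leads to a state $j(l)$. The action $a$ gives the events summable rates $x_l(i,a)\ge0$, and the rates of the events leading to $j\ne i$ add up to $q_{ij}(a)$. Until Section 4 the reader may take $L_i=\mathbf S\setminus\{i\}$ and $j(l)=l$. We write $|x|=\sum_lx_l$.

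A *mixed action* at $i$ is a point $(r,x)$ of the closed convex hull $C_i$ of the pairs $(r(i,a),x(i,a))$ in $\mathbb R\times\ell^1(L_i)$. A *policy* $\pi$ selects $\pi(i,t)\in C_i$, measurably in $t$ and with locally integrable total rate. Its generator is
$$(Q(t,\pi)u)_i=\sum\nolimits_l x_l\,(u_{j(l)}-u_i),\qquad (r,x)=\pi(i,t).$$
The policy is *stationary* if it does not depend on $t$, and *deterministic* if it uses only actions from $\mathbf A$. It is *regular* if, from every initial state, the times $T_n$ of the successive events tend to infinity almost surely. For regular $\pi$ let
$$\Psi(i,\pi)=\mathbf E_i^\pi\int_0^\infty e^{-\alpha t}\,r(X_t,t,\pi)\,dt,\qquad V=\sup_{\pi\text{ regular}}\Psi(\pi). \tag{1.1}$$
These vectors lie between $0$ and $1$. We call $\pi$ *$\varepsilon$-optimal* if $\Psi(\pi)\ge V-\varepsilon$ at every state.

Fix a regular stationary *reference policy* $\pi^0$, with rates $x^0(i)$. For two rate vectors put
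$$D(x\|y)=\sum\nolimits_l\{x_l\log(x_l/y_l)-x_l+y_l\}\in[0,\infty].$$
The *information* of a regular policy is
$$I(i,\pi)=\mathbf E_i^\pi\int_0^\infty e^{-\alpha t}\,D\big(x(X_t,t,\pi)\,\|\,x^0(X_t)\big)\,dt. \tag{1.2}$$
It is the discounted relative entropy of the controlled process with respect to the reference process.

Our question is how many *policy evaluations*, that is, solutions of a linear system $\alpha u=c+Q(\pi)u$, are needed to obtain an $\varepsilon$-optimal policy.

Under Assumptions 1 and 2, Kakumanu [15] proved that $\varepsilon$-optimal stationary policies exist, and that Howard's procedure [13] converges when $\mathbf A$ is finite. His convergence proof uses the lower bound $e^{-Mt}$ for the probability of staying in a state. The resulting horizon $M/\alpha$, or its discrete time analogue, also appears in the later bounds of Ye [21] and of Johnson, Pike-Burke and Rebeschini [14]. Guo and Hernández-Lerma [11] treat unbounded rates under drift conditions. Geometric convergence for diffusions with controlled drift on a finite horizon is proved in [16] and [10].

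Penalizing a control by its relative entropy goes back to Fleming [8]; see also Todorov [19]. Penalized policy iteration is studied in [9] and [2], and gradual reduction of the penalty in [18]. Cen et al. [2] obtain a linear rate given by the discount factor, and a local quadratic rate whose constants grow with the horizon. Policy iteration is a form of Newton's method [17], and Newton steps bounded in the supremum norm were used for matrix scaling in [6]. Thus the procedures below are of known kinds. Our contribution is the estimates.

We show that information can replace the horizon. The main results are as follows.

(i) Penalize returns by $\tau I$, and measure the error in the supremum norm in units of $\tau$. One improvement step from a subsolution reduces an error $\Delta$ to at most $\Delta-1+e^{-\Delta}$. This bound is sharp and contains no parameter of the model (Theorem 2.5).

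(ii) Suppose that some regular $\varepsilon$-optimal policy has information at most $I$ from every state. Then a procedure which is not told $I$ finds a $2\varepsilon$-optimal stationary mixed policy in at most
$$4(1+I)\log_2(8/\varepsilon)$$
evaluations. No bound on the rates is needed. If we know only that one stationary policy is regular, a suitable reference still gives convergence to $V$ at every state (Theorem 3.1 and Lemma 3.2).

(iii) For Howard's own procedure, $M$ can be replaced by the squared Hellinger distance between the rates of two actions, provided one deterministic stationary policy is regular (Theorem 3.3).

(iv) Under Assumption 2, optimal stopping needs a number of evaluations that is only logarithmic in $M/\alpha$. Consequently the linear complementarity problem for any nonsingular $M$-matrix of condition number $\chi$ is solved to accuracy $\varepsilon$ by $O(\log(2\chi)\log(2/\varepsilon))$ linear systems, and in nearly linear expected time (Section 4). The best results known to us for a matrix of order $N$ are $N$ systems in general [3], about $N^{1/3}$ systems for symmetric matrices [20], and nearly linear time for Laplacians of undirected graphs [4].

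(v) Among procedures built from evaluations and one-step look-ahead, the bound in (ii) is optimal up to a factor of order $\log I$ (Section 5).

The information can be of order $(M/\alpha)\log|\mathbf A|$, and then (ii) gains nothing over the classical bound. Explosive policies are not among the competitors. As in [15], the steps in an infinite model are taken to be exact.

Inequalities and functions of vectors are understood coordinatewise. A number stands for a constant vector, and $\|\cdot\|$ is the supremum norm or the matrix norm it induces.

**2. Penalized returns.** We first collect two facts about regular processes and two about the improvement step.

LEMMA 2.1. *Let $\pi$ be regular and $u$ bounded.*

(a) *Let $c(i,t)$ be measurable and bounded above, the value $-\infty$ being allowed. If $(\alpha-Q(t,\pi))u\ge c(\cdot,t)$ for all $t$, then $u_i\ge\mathbf E_i^\pi\int_0^\infty e^{-\alpha t}c(X_t,t)\,dt$.*

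(b) *If $\pi$ is stationary with rates $x$, and $\rho=(\alpha-Q(\pi))u\ge0$, then $u\ge\rho/(\alpha+|x|)\ge0$.*

PROOF. The hypothesis of (a) reads $(\alpha+|x|)u_i\ge c(i,t)+\sum_lx_lu_{j(l)}$. Multiply by $\exp\{-\int_s^t(\alpha+|x|)\}$ and integrate over $t>s$. This gives an inequality for the time from $s$ to the next event. Iterating it,
$$u_i\ge\mathbf E_i^\pi\Big[\int_0^{T_n}e^{-\alpha t}c(X_t,t)\,dt+e^{-\alpha T_n}u(X_{T_n})\Big],$$
where the last term is zero if $T_n=\infty$. Letting $n\to\infty$ proves (a).

In (b), part (a) with $c=0$ gives $u\ge0$. Then $(\alpha+|x|)u_i=\rho_i+\sum_lx_lu_{j(l)}\ge\rho_i$. □

For time independent rates $x$ define $(Pu)_i=\sum_lx_l(i)u_{j(l)}/(\alpha+|x(i)|)$. Then $(P^n1)_i=\mathbf E_ie^{-\alpha T_n}$, so the rates are regular exactly when $P^n1\to0$ at every state. The expected discounted total of a vector $c\ge0$, up to time $\lim T_n$, is
$$Gc=\sum\nolimits_{n\ge0}P^n\big(c/(\alpha+|x|)\big).$$
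If $Gc$ is bounded, it satisfies $(\alpha-Q)Gc=c$.

LEMMA 2.2. *Let $x$ and $y$ be time independent rates, summable at each state but not necessarily those of policies. If $y$ is regular, then $x$ is regular in each of the following cases.*

(a) *$Gk$ is finite at every state, where $k_i=D(x(i)\|y(i))$ and $G$ is formed from $x$.*

(b) *$x(i)=\theta_iy(i)+z(i)$, where $0<\theta_i\le1$, $z(i)\ge0$ and $\sup_i|z(i)|<\infty$.*

PROOF. For (a), consider the discrete process which at each step chooses the event $l$ with probability $x_l/(\alpha+|x|)$ and otherwise terminates. The relative entropy of one step with respect to the corresponding step for $y$ is$$\frac{\sum_lx_l\log(x_l/y_l)}{\alpha+|x|}+\log\frac{\alpha+|y|}{\alpha+|x|}\le\frac{k_i}{\alpha+|x|}.$$
By the chain rule, the first $n$ steps from $i$ have relative entropy at most $(Gk)_i$. Let $p_n$ and $p_n'$ be the probabilities of surviving $n$ steps under $x$ and $y$. Then $p_n\log(1/p_n')\le(Gk)_i+\log2$. Since $p_n'\to0$, also $p_n\to0$.

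In (b) the factors $\theta_i$ only lengthen the holding times. The additional events are dominated by a Poisson process, and between them the process is regular. □

For $\tau>0$, a bounded vector $u$ and $b=(r,x)\in C_i$, put
$$h(i,b,u)=r+\sum\nolimits_lx_l(u_{j(l)}-u_i)-\tau D(x\|x^0(i)). \tag{2.1}$$
For stationary $\pi$ let $h(\pi,u)$ be the vector with coordinates $h(i,\pi(i),u)$. We shall use Young's inequality, valid for every bounded sequence $(t_l)$:
$$\sum\nolimits_lx_lt_l\le\sum\nolimits_ly_l(e^{t_l}-1)+D(x\|y). \tag{2.2}$$
The next lemma is a form of the projection inequality of Csiszár [7].

LEMMA 2.3. *The function $h(i,\cdot,u)$ has a maximizer $b^+=(r^+,x^+)$ in $C_i$. If $b=(r,x)\in C_i$ and $D(x\|x^0(i))<\infty$, then*
$$h(i,b^+,u)\ge h(i,b,u)+\tau D(x\|x^+). \tag{2.3}$$

PROOF. Let $y_l=x_l^0(i)\exp\{(u_{j(l)}-u_i)/\tau\}$. Up to an additive constant, $h$ equals $r-\tau D(x\|y)$, and it is finite at $\pi^0(i)$. For any set $F$ of events and any $t>0$, (2.2) gives
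$$t\sum\nolimits_Fx_l\le(e^t-1)\sum\nolimits_Fy_l+D(x\|y).$$
Hence each sublevel set of $D(\cdot\|y)$ is bounded in $\ell^1$ and has uniformly small tails. By Fatou's lemma $D(\cdot\|y)$ is lower semicontinuous. Its sublevel sets are therefore compact, and a maximizer exists.

For $0<s<1$ put $x^s=(1-s)x^++sx$. Term by term,
$$(1-s)D(x^+\|y)+sD(x\|y)=D(x^s\|y)+(1-s)D(x^+\|x^s)+sD(x\|x^s).$$
Since $(1-s)b^++sb\in C_i$, we obtain
$$h(i,b^+,u)\ge(1-s)h(i,b^+,u)+s\,h(i,b,u)+\tau sD(x\|x^s).$$
Rearrange, divide by $s$ and let $s\to0$, using Fatou's lemma again. □

Let $\Pi$ be the set of regular stationary policies with $\|I(\pi)\|<\infty$, and define
$$\Psi_\tau(\pi)=\Psi(\pi)-\tau I(\pi),\qquad V_\tau=\sup_{\pi\in\Pi}\Psi_\tau(\pi).$$
Since $I(\pi^0)=0$, we have $0\le V_\tau\le V\le1$. Every $\pi\in\Pi$ satisfies
$$\alpha\Psi_\tau(\pi)=h(\pi,\Psi_\tau(\pi)), \tag{2.4}$$
so computing $\Psi_\tau(\pi)$ is one policy evaluation.

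LEMMA 2.4. *Let $u$ be bounded, let $\pi$ be stationary with rates $x$, and suppose $\rho=h(\pi,u)-\alpha u\ge0$. Then $\pi\in\Pi$, and*
$$(\alpha-Q(\pi))(\Psi_\tau(\pi)-u)=\rho,\qquad \Psi_\tau(\pi)-u\ge\rho/(\alpha+|x|).$$

PROOF. Put $k_i=D(x(i)\|x^0(i))$. As $r\le\alpha$, the hypothesis gives
$$\tau k/(\alpha+|x|)\le(1-u)-P(1-u).$$
Applying $P^n$ and summing, we get $\tau Gk\le2\|1-u\|$. So $\pi\in\Pi$ by Lemma 2.2(a). The identity follows from (2.4), and the inequality from Lemma 2.1(b). □

Call a bounded vector $u$ a *$\tau$-subsolution* if $\alpha u_i\le\max_bh(i,b,u)$ for all $i$. Examples are $0$ and, by (2.4), every $\Psi_\tau(\pi)$ with $\pi\in\Pi$. A subsolution remains one when $\tau$ is decreased.

An *improvement step* from $u$ chooses a maximizer $\pi^+(i)$ of $h(i,\cdot,u)$ at each state and computes $u^+=\Psi_\tau(\pi^+)$. By Lemma 2.4, $\pi^+\in\Pi$ and $u\le u^+\le V_\tau$. The following estimate takes the place of the bound $e^{-Mt}$.

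THEOREM 2.5. *Let $u$ be a $\tau$-subsolution and $\Delta=\|V_\tau-u\|/\tau$. Then*
$$u^+-u\ \ge\ \tau e^{-\Delta}\big(e^{(V_\tau-u)/\tau}-1\big). \tag{2.5}$$
*In particular, with $\Phi(\Delta)=\Delta-1+e^{-\Delta}$,*
$$\|V_\tau-u^+\|\le\tau\,\Phi(\Delta),\qquad \|u^+-u\|\ge\tau(1-e^{-\Delta}). \tag{2.6}$$

PROOF. Write $Q^+=Q(\pi^+)$ and $\rho=h(\pi^+,u)-\alpha u\ge0$. Take any $\sigma\in\Pi$, with rates $x$, and put $w=(\Psi_\tau(\sigma)-u)/\tau$. Then $w$ is bounded and $w\le\Delta$. By (2.3) and (2.4),
$$\rho\ \ge\ h(\sigma,u)-\alpha u+\tau D(x\|x^+)=\tau\{\alpha w-Q(\sigma)w+D(x\|x^+)\}.$$
Inequality (2.2) with $t_l=w_{j(l)}-w_i$ gives
$$Q(\sigma)w\le e^{-w}Q^+e^{w}+D(x\|x^+).$$
Combining these and using $w\ge1-e^{-w}$,
$$\rho/\tau\ \ge\ \alpha w-e^{-w}Q^+e^w\ \ge\ e^{-w}(\alpha-Q^+)(e^w-1).$$
Now multiply by $\tau e^{w-\Delta}$. Since $e^{w-\Delta}\le1$ and $\rho\ge0$,
$$(\alpha-Q^+)\{\tau e^{-\Delta}(e^w-1)\}\ \le\ e^{w-\Delta}\rho\ \le\ \rho=(\alpha-Q^+)(u^+-u).$$
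Lemma 2.1(b) yields $u^+-u\ge\tau e^{-\Delta}(e^w-1)$. Taking the supremum over $\sigma$ at each state proves (2.5).

The function $t-e^{-\Delta}(e^t-1)$ increases on $[0,\Delta]$ to the value $\Phi(\Delta)$. This gives the first inequality of (2.6). The second follows by taking the supremum over states in (2.5). □

The function $\Phi$ cannot be lowered. Take $\tau=1$ and $r=0$, with one absorbing state and one other state which can be left at any rate in a large interval $[0,L]$. Let the reference rate be $y>0$. Then $V_\tau=0$. From $u=(0,-\Delta)$ the step chooses the rate $x=ye^\Delta$ and leaves the error $\Phi(\Delta)x/(\alpha+x)$. This tends to $\Phi(\Delta)$ as $\alpha/y\to0$.

We record the elementary bounds
$$\Phi(\Delta)\le\Delta^2/2,\qquad \Phi(\Delta)+\tfrac1{10}\le\max\{\tfrac12,\ \Delta-\tfrac12\}. \tag{2.7}$$
For the second, note that $\Phi(\Delta)\le e^{-1}$ when $\Delta\le1$, and $\Phi(\Delta)\le\Delta-1+e^{-1}$ when $\Delta\ge1$. Thus at most $2\Delta$ steps bring the error to $1/2$ or less, and after that the convergence is quadratic.

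COROLLARY 2.6. *We have $\alpha V_\tau(i)\ge h(i,b,V_\tau)$ for all $i$ and all $b\in C_i$. Hence $V_\tau\ge\Psi(\sigma)-\tau I(\sigma)$ for every regular policy $\sigma$, stationary or not.*

PROOF. Repeated improvement from $0$ gives policies $\pi^n\in\Pi$ such that $u^n=\Psi_\tau(\pi^n)\to V_\tau$ uniformly. Fix $i$ and $b=(r,x)$. We claim that
$$h(i,b,u^n)-\alpha u_i^n\le(\alpha+|x|)\,\|V_\tau-u^n\|.$$
This is clear if the left side is negative. Otherwise it follows from Lemma 2.4, applied to $u^n$ and the policy which uses $b$ at $i$ and $\pi^n$ elsewhere. Letting $n\to\infty$ proves the first assertion. The second follows from Lemma 2.1(a). □

**3. The rate of policy improvement.** We now remove the penalty in stages. Start from $u=0$. In stage $s=0,1,2,\dots$ put $\tau=2^{-s}$ and make improvement steps, each time replacing $u$ by $u^+$. The stage ends with the first step for which
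$$\|u^+-u\|\le\tau/2.$$
Let $\pi_s$ be the last policy of stage $s$, and let $N_s$ be the total number of evaluations up to the end of that stage. This is our main theorem.

THEOREM 3.1. *Let Assumption 1 hold and let $\pi^0$ be regular. Then every $\pi_s$ is regular, $N_s\le2^{s+2}$, and the following hold.*

(a) *For every regular policy $\sigma$ and every state $i$,*
$$\Psi(i,\pi_s)\ge\Psi(i,\sigma)-\frac{1+4I(i,\sigma)}{N_s}.$$

(b) *Let $0<\varepsilon<1$, and suppose that some regular $\varepsilon$-optimal policy $\sigma$ has $\|I(\sigma)\|\le I<\infty$. For $s=\lceil\log_2((1+I)/\varepsilon)\rceil$ the policy $\pi_s$ is $2\varepsilon$-optimal, and*
$$N_s\le4(1+I)\log_2(8/\varepsilon).$$

(c) *If $D(x(i,a)\|x^0(i))<\infty$ for all $i$ and $a$, then $\Psi(i,\pi_s)\to V(i)$ for every $i$.*

PROOF. Suppose that a stage starts with error $\Delta_0$, in units of its own $\tau$. After at most $2\Delta_0$ steps the error is at most $1/2$. The next step then ends the stage, since $u\le u^+\le V_\tau$. So the stage has at most $2\Delta_0+1$ steps.

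In its last step, (2.6) gives $1-e^{-\Delta}\le1/2$, that is, $\Delta\le\log2$. As $\Phi(\log2)<1/4$,
$$\Psi(\pi_s)\ge\Psi_\tau(\pi_s)\ge V_\tau-\tau/4. \tag{3.1}$$

Since $\Psi_\tau=(\Psi+\Psi_{2\tau})/2$ on $\Pi$, we have
$$V_\tau-V_{2\tau}\le(V-V_{2\tau})/2. \tag{3.2}$$
Together with (3.1) for the preceding stage, this shows that a stage $s\ge1$ starts with
$$\Delta_0\le\frac{\|V-V_{2\tau}\|}{2\tau}+\frac12. \tag{3.3}$$
It therefore has at most $2^s+2$ steps. The same holds for stage $0$, where $\Delta_0\le1$. Summing gives $N_s\le2^{s+2}$. Hence $\tau\le4/N_s$, and (a) follows from (3.1) and Corollary 2.6.

Under the hypothesis of (b), Corollary 2.6 gives $V-V_\tau\le\varepsilon+\tau I$ for every $\tau$. For the stated $s$, (3.1) then bounds the loss of $\pi_s$ by $\varepsilon+2^{-s}(I+1/4)\le2\varepsilon$.

In each of the stages $1,\dots,s$ we have $\varepsilon/(2\tau)\le1+I$. So (3.3) gives $\Delta_0\le2I+3/2$, and the stage has at most $4(1+I)$ steps. The stages up to $s_0=\lfloor\log_2(1+I)\rfloor$ have at most $2^{s_0+2}\le4(1+I)$ steps altogether. Since $s-s_0\le\log_2(1/\varepsilon)+2$, part (b) follows.

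For (c), let $V_0$ be the increasing limit of $V_\tau$ as $\tau\to0$. By Corollary 2.6 and dominated convergence,
$$\alpha V_0\ge r(a)+Q(a)V_0,\qquad a\in\mathbf A.$$
This inequality extends to mixed actions by linearity and continuity. Lemma 2.1(a) gives $V_0\ge V$, and (3.1) completes the proof. □

LEMMA 3.2. *If some stationary policy is regular, there is a regular reference policy satisfying the hypothesis of Theorem 3.1(c).*

PROOF. Choose $\mu_{ia}>0$ with $\sum_a\mu_{ia}(1+|x(i,a)|)\le1/2$. Let $\pi^0(i)$ give weight $\mu_{ia}$ to each action $a$ and the remaining weight to the given policy. It is regular by Lemma 2.2(b). Since $x(i,a)\le x^0(i)/\mu_{ia}$, the divergences are finite. □

Mixed actions can be removed at the end when all deterministic stationary policies are regular. Indeed, a subsolution $u$ satisfies $\alpha u\le\sup_a\{r(a)+Q(a)u\}$. So for $\delta>0$ there is a deterministic stationary $\pi$ with $r(\pi)+Q(\pi)u\ge\alpha(u-\delta)$, and Lemma 2.1(b) gives
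$$\Psi(\pi)\ge u-\delta. \tag{3.4}$$
For finite $\mathbf A$ this also holds with $\delta=0$.

The argument of Theorem 2.5 applies to Howard's procedure as well, with a square in place of the exponential. Take $L_i=\mathbf S\setminus\{i\}$ and put
$$\kappa=\sup_{i,a,a'}\ \sum_{j\ne i}\Big(\sqrt{q_{ij}(a)}-\sqrt{q_{ij}(a')}\Big)^2.$$
Assumption 2 implies $\kappa\le2M$.

THEOREM 3.3. *Suppose that $\kappa<\infty$ and that one deterministic stationary policy is regular. Then all such policies are regular. Let $\pi$ and $\pi^+$ be two of them, put $u=\Psi(\pi)$, and suppose that for some $\delta\ge0$*
$$r(\pi^+)+Q(\pi^+)u\ \ge\ \max\Big\{\alpha u,\ \sup_a[r(a)+Q(a)u]-\alpha\delta\Big\}. \tag{3.5}$$
*Then*
$$\|V-\Psi(\pi^+)\|\le\frac{\alpha+4\kappa}{2\alpha+4\kappa}\,\|V-\Psi(\pi)\|+\delta. \tag{3.6}$$

PROOF. Let $y$ be the rates of the regular policy, let $x$ be those of another deterministic stationary policy, and put $\tilde x=\min(x,4y)$. From $2t^2\log t-t^2+1\le(2t+1)(t-1)^2$ we get $D(\tilde x\|y)\le5\kappa$. Also $|x-\tilde x|\le4\kappa$. Parts (a) and (b) of Lemma 2.2 show in turn that $\tilde x$ and $x$ are regular.

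We first prove (3.6) with $V$ replaced by $V'$, the supremum of the returns of deterministic stationary policies. Write $Q^+=Q(\pi^+)$ and $\rho=(\alpha-Q^+)(\Psi(\pi^+)-u)$. By (3.5), $\rho\ge0$, so $\Psi(\pi^+)\ge u$ and we may assume $u\ne V'$.

Put $\theta=2\kappa/\alpha$ and $\tau=\|V'-u\|/(1+\theta)$. For a deterministic stationary $\sigma$ let
$$w=(\Psi(\sigma)-u)/\tau,\qquad z=\max(w-\theta,0).$$
Then $0\le z\le1$, and (3.5) gives $\tau(\alpha-Q(\sigma))w\le\rho+\alpha\delta$. We claim that
$$(\alpha-Q^+)(z^2/2)\le z\,(\alpha-Q(\sigma))w. \tag{3.7}$$

At a state where $z_i=0$ the left side is nonpositive. Suppose $z_i>0$, so that $(Q(\sigma)w)_i\le(Q(\sigma)z)_i$. Let $x_j$ and $y_j$ now denote the rates of $\sigma$ and $\pi^+$ at $i$. Put $t_j=\sqrt{x_j}-\sqrt{y_j}$ and $d_j=z_j-z_i\le1-z_i$. Then
$$\begin{aligned}z_i(Q(\sigma)z)_i-(Q^+(z^2/2))_i&=\sum\nolimits_j\{t_j^2z_id_j+2t_j\sqrt{y_j}\,z_id_j-y_jd_j^2/2\}\\&\le\sum\nolimits_jt_j^2\{z_i(1-z_i)+2z_i^2\}\le2\kappa z_i.\end{aligned}$$
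On the other hand, $\alpha(z_iw_i-z_i^2/2)\ge\alpha\theta z_i=2\kappa z_i$. This proves (3.7).

It follows that $(\alpha-Q^+)(\tau z^2/2)\le\rho+\alpha\delta$. By Lemma 2.1(b), $\Psi(\pi^+)-u\ge\tau z^2/2-\delta$. Hence
$$\Psi(\sigma)-\Psi(\pi^+)\le\tau(\theta+z-z^2/2)+\delta\le\tau(\theta+\tfrac12)+\delta,$$
which gives (3.6) for $V'$.

Finally, $\kappa<\infty$ makes the total rates at each state bounded over the actions. So (3.5) can be met for every $\delta>0$. Iterating with $\delta\to0$ gives policies whose returns converge uniformly to $V'$. Changing these policies at one state, as in Corollary 2.6, and using Lemma 2.1(b), we obtain $\alpha V'\ge r(a)+Q(a)V'$ for all $a$. Thus $V'=V$ by Lemma 2.1(a). □

For example, consider a walk on the lattice $\eta\mathbb Z^d$ which moves in the two directions of coordinate $l$ at rates $(1\pm\eta b_l(i,a))/(2\eta^2)$. Suppose that the drift $b$ has Euclidean length at most $B$, and that $\eta B\le1/2$. Then $M=d/\eta^2$, but $\kappa\le2B^2$. For every $\alpha>0$, Howard's procedure therefore converges at a geometric rate independent of the mesh and of the dimension.

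**4. Interventions and optimal stopping.** In this section Assumption 2 holds and $2\le|\mathbf A|<\infty$. We let each event record the action in use. Thus $L_i=\mathbf A\times\mathbf S$, and the event $(a,j)$ leads to $j$. It has rate $q_{ij}(a)+M\delta_{ij}$ under the action $a$, and rate $0$ under the other actions. All policies are regular.

A mixed action is now a distribution $p$ on $\mathbf A$. If the reference at $i$ is $\mu$, the divergence equals $M\sum_ap_a\log(p_a/\mu_a)$, and the improvement step is explicit:
$$p_a\ \propto\ \mu_a\exp\Big\{\frac{r(i,a)+(Q(a)u)_i}{M\tau}\Big\}. \tag{4.1}$$
With uniform $\mu$, every policy has information at most $(M/\alpha)\log|\mathbf A|$.

Suppose instead that each state has a given *default* action. We say that a deterministic policy $\sigma$ makes at most $K$ *interventions* if, for all $i$,
$$M\,\mathbf E_i^\sigma\int_0^\infty e^{-\alpha t}\,1\{\text{the action at time }t\text{ is not the default}\}\,dt\le K.$$
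The left side is the expected discounted number of events which occur under other actions. Let $\mu$ give weight $M/(M+\alpha)$ to the default action and divide the rest equally. Put
$$\lambda=\log\{|\mathbf A|(1+M/\alpha)\}.$$

THEOREM 4.1. *Suppose that an optimal deterministic policy makes at most $K$ interventions, and let $0<\varepsilon<1$. With this reference, the procedure of Section 3 finds a $2\varepsilon$-optimal policy in at most $4(2+K\lambda)\log_2(8/\varepsilon)$ evaluations.*

PROOF. The divergence of the default action is $M\log(1+\alpha/M)\le\alpha$. That of any other action is at most $M\lambda$. So the optimal policy has information at most $1+K\lambda$, and Theorem 3.1(b) applies. □

In an optimal stopping problem the default is to continue, and the other action sends the process to an absorbing state at rate $M$. At most one event need occur under that action. Hence $K\le1$, whatever the underlying chain may be.

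For finite models we can also count operations. A nonsingular *$M$-matrix* is a matrix $B$ with nonpositive entries off the diagonal and $B^{-1}\ge0$. We use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford [1], which rests on [5].

*Let $B$ be a nonsingular $M$-matrix with $m$ nonzero entries, and let $\chi\ge\|B\|\,\|B^{-1}\|$ and $0<\eta<1$ be given. A randomized algorithm finds, with high probability, a vector $y$ with $\|By-c\|\le\eta\|c\|$ in $m\operatorname{polylog}(m\chi/\eta)$ arithmetic operations.*

Here $\operatorname{polylog}(t)$ means $C\log^C(2t)$ for an absolute constant $C$. Passing from the norms of [1] to ours costs only powers of $m$ inside the logarithm. By checking the residual and repeating, we may regard the result as certain and the cost as an expectation. We count $\exp$ and $\log$ as arithmetic operations.

THEOREM 4.2. *In Theorem 4.1 let $\mathbf S$ be finite and let $K$ be known. Let $m$ be the number of state-action pairs plus the number of nonzero rates. Then $V$ can be found within $\varepsilon$, together with an $\varepsilon$-optimal deterministic stationary policy, in an expected number*
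$$m(1+K)\operatorname{polylog}\big(m(1+M/\alpha)/\varepsilon\big)$$
*of operations.*

PROOF. We may assume $K\le M/\alpha$. Put $I=1+K\lambda$. In each step use (4.1), which costs $O(m)$ operations, but solve the evaluation system $(\alpha-Q^+)u^+=c$ only approximately. Find $\hat u$ with
$$\|(\alpha-Q^+)\hat u-c\|\le\alpha\tau/20,$$
and continue from $\tilde u=\hat u-\tau/20$.

Since $(\alpha-Q^+)\tilde u\le c$, this vector is a $\tau$-subsolution. By Lemma 2.1(b), $\tilde u\ge u^+-\tau/10$. So by (2.6) and (2.7), the step takes an error $\Delta$ to at most $\max\{1/2,\Delta-1/2\}$.

Make $\lceil2I+1\rceil$ steps in each stage. By (3.2) and Corollary 2.6, $V_\tau-V_{2\tau}\le\tau I$. By induction, each stage starts with error at most $I+1$ and ends with error at most $1/2$. Stop after the first stage with $\tau(I+1)\le\varepsilon$. Then $0\le V-u\le\tau I+\tau/2\le\varepsilon$, and (3.4) supplies the policy.

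There are $O(I\log(2I/\varepsilon))$ steps. In each of them $\alpha-Q^+$ is a nonsingular $M$-matrix with $O(m)$ nonzero entries and condition number at most $1+2M/\alpha$. Also $\|c\|\le2\alpha+M\lambda$. The quoted result gives the stated cost. □

COROLLARY 4.3. *Let $B$ be a nonsingular $M$-matrix, not necessarily symmetric, with $m$ nonzero entries. Let $\chi\ge\|B\|\,\|B^{-1}\|$ and $0<\varepsilon<1$ be given. The solution of the linear complementarity problem*
$$y\ge0,\qquad By\ge c,\qquad y^{\mathsf T}(By-c)=0$$
*can be found with error at most $\varepsilon\|B^{-1}\|\,\|c\|$ by solving $O(\log(2\chi)\log(2/\varepsilon))$ linear systems, each with matrix $B$ plus a nonnegative diagonal matrix. The same accuracy can be reached in an expected number $m\operatorname{polylog}(m\chi/\varepsilon)$ of operations.*

PROOF. We may assume $c\ne0$. By one exact or approximate linear solution, find $z$ such that $v=Bz$ satisfies $1/2\le v\le3/2$. Then $z>0$ and $\|z\|\le\frac32\|B^{-1}\|$. Put
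$$B'_{ij}=B_{ij}z_j/v_i,\qquad c'_i=c_i/v_i.$$
The rows of $B'$ sum to $1$. So $q_{ij}=\delta_{ij}-B'_{ij}$ are transition rates, with $|q_{ii}|\le3\chi$.

Consider the stopping problem with $\alpha=1$ and $M=3\chi$ in which continuing has rates $q_{ij}$ and return $c'_i$. Stopping and the absorbing state have return $0$. Its optimality equation [15] is
$$g=\max\{c'+Qg,\ -Mg\},$$
which is equivalent to $\min\{B'g-c',\,g\}=0$. Thus $y_i=z_ig_i$ is the required solution.

Normalize the returns by adding $\|c'\|$ and dividing by $2\|c'\|$. An error $\varepsilon'$ in the normalized value gives an error at most $6\varepsilon'\|B^{-1}\|\,\|c\|$ in $y$. Now apply Theorems 4.1 and 4.2 with $K=1$.

Finally, if $p_i>0$ is the weight which (4.1) gives to continuing, the $i$th evaluation equation has left side $p_i(B'u)_i+(1-p_i)(1+M)u_i$. Rescaling rows and columns turns its matrix into $B$ plus a nonnegative diagonal matrix. □

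**5. A lower bound.** We finish by showing that the linear dependence on information is nearly unavoidable. To do so we must specify what a procedure may use.

Let each state carry a *label*, which initially consists of the numbers $r(i,a)$ and $q_{ii}(a)$. Call a function of the state *visible* if it depends only on the present label.

In one *round* the procedure chooses any family of triples $(p,c,\alpha')$. Here $p$ is a visible stationary policy given by distributions on $\mathbf A$, $c$ is a visible bounded vector, and $\alpha'>0$. For each triple it solves $\alpha'g=c+Q(p)g$. It then adds $g_i$, $(Q(a)g)_i$ and $(Q(a)c)_i$, for all $a$, to the label of $i$. The choice of triples may depend on the entire model. At the end the procedure must output a visible stationary policy.

This class contains value iteration and Howard's procedure, with a fixed rule for ties. It also contains the procedure of Section 3 in the form (4.1) with uniform reference.

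THEOREM 5.1. *For each integer $H\ge2$ there is a countable model satisfying Assumptions 1 and 2, with $|\mathbf A|=M/\alpha=H$, in which every procedure of this class needs at least*
$$\tfrac14H\log(1/\varepsilon)-1$$
*rounds to output an $\varepsilon$-optimal policy, for every $0<\varepsilon<1$.*

PROOF. We nest the difference between learning a random outcome before a decision and learning it afterwards. The same difference underlies the hierarchy of adapted distributions of Hoover and Keisler [12].

Let $\mathbf A=\{1,\dots,H\}$. The states are $U_n$ and $W_n$ for $n\ge0$, and $Y_{n,s}$ for $n\ge1$ and $0\le s\le H$. The states $U_0$ and $W_0$ are absorbing, with returns $\alpha$ and $0$. Every other state has return $0$ and is left at rate $M$, as follows.

- From $U_n$ the process goes to $Y_{n,s}$, with $s$ uniform on $\{1,\dots,H\}$.
- From $W_n$ it goes to $Y_{n,0}$.
- From $Y_{n,s}$ with $s\ge1$, it goes to $U_{n-1}$ under the action $s$, and to $W_{n-1}$ under the other actions.
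- From $Y_{n,0}$ it goes to $U_{n-1}$ with probability $1/H$ and otherwise to $W_{n-1}$, whatever the action.

Put $\beta=H/(H+1)$ and $\gamma=\beta^2(1-1/H)$. Then $\gamma\ge e^{-4/H}$, and induction gives
$$V(U_n)-V(W_n)=\gamma^n.$$

We claim that after $t$ rounds, for every $n>t$, the states $U_n$ and $W_n$ have the same label, and so do all the states $Y_{n,s}$. This holds for $t=0$.

Assume it for $t$, and consider a triple of the next round. For $n>t$, the distribution $p$ and the number $c$ are common to all the $Y_{n,s}$. Writing $p_0=1/H$, we have
$$(\alpha'+M)\,g(Y_{n,s})=c+M\{p_s\,g(U_{n-1})+(1-p_s)\,g(W_{n-1})\},\qquad0\le s\le H.$$
The average of $p_1,\dots,p_H$ is $p_0$. So the average of $g(Y_{n,s})$ over $s\ge1$ is $g(Y_{n,0})$, and hence $g(U_n)=g(W_n)$ for all $n>t$.

For $n>t+1$ it follows that $g(Y_{n,s})$ does not depend on $s$. At these levels $g$, $Q(a)g$ and $Q(a)c$ are therefore constant on each of the two groups of states. This proves the claim for $t+1$.

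A policy output after $t$ rounds thus uses a single distribution $p$ at all the states $Y_{t+1,s}$. Some $s\ge1$ has $p_s\le1/H$. At that state the loss is at least
$$\beta(1-1/H)\gamma^t\ge\gamma^{t+1}\ge e^{-4(t+1)/H},$$
and the theorem follows. □

In this model $\kappa\le2H\alpha$. So the order $(\kappa/\alpha)\log(1/\varepsilon)$ given by Theorem 3.3 for large $\kappa/\alpha$ cannot be improved by any procedure of the class. With the uniform reference of Section 4, every policy has information at most $I=H\log H$. The upper bound of Theorem 3.1(b) and the lower bound therefore differ by a factor of order $\log I$. We do not know whether this factor can be removed.

## REFERENCES

[1] AHMADINEJAD, A., JAMBULAPATI, A., SABERI, A. and SIDFORD, A. (2019). Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. *Proc. 30th ACM–SIAM Symp. Discrete Algorithms.*

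[2] CEN, S., CHENG, C., CHEN, Y., WEI, Y. and CHI, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research* **70** 2563–2578.

[3] CHANDRASEKARAN, R. (1970). A special case of the complementary pivot problem. *Opsearch* **7** 263–268.

[4] CHEN, L., PENG, R. and WANG, D. (2021). $\ell_2$-norm flow diffusion in near-linear time. *Proc. 62nd IEEE Symp. Foundations of Computer Science.*

[5] COHEN, M. B., KELNER, J., KYNG, R., PEEBLES, J., PENG, R., RAO, A. B. and SIDFORD, A. (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *Proc. 59th IEEE Symp. Foundations of Computer Science.*

[6] COHEN, M. B., MĄDRY, A., TSIPRAS, D. and VLADU, A. (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. *Proc. 58th IEEE Symp. Foundations of Computer Science.*

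[7] CSISZÁR, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probability* **3** 146–158.

[8] FLEMING, W. H. (1978). Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* **4** 329–346.

[9] GEIST, M., SCHERRER, B. and PIETQUIN, O. (2019). A theory of regularized Markov decision processes. *Proc. 36th Internat. Conf. Machine Learning.*

[10] GOMES, D. A., GUO, X., KIM, Y., TRAN, H. V. and ZHANG, Y. P. (2026). Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678.

[11] GUO, X. and HERNÁNDEZ-LERMA, O. (2009). *Continuous-Time Markov Decision Processes: Theory and Applications.* Springer, Berlin.

[12] HOOVER, D. N. and KEISLER, H. J. (1984). Adapted probability distributions. *Trans. Amer. Math. Soc.* **286** 159–201.

[13] HOWARD, R. A. (1960). *Dynamic Programming and Markov Processes.* Wiley, New York.

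[14] JOHNSON, E., PIKE-BURKE, C. and REBESCHINI, P. (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *Advances in Neural Information Processing Systems* **36**.

[15] KAKUMANU, P. (1971). Continuously discounted Markov decision model with countable state and action space. *Ann. Math. Statist.* **42** 919–926.

[16] KERIMKULOV, B., ŠIŠKA, D. and SZPRUCH, Ł. (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM J. Control Optim.* **58** 1314–1340.

[17] PUTERMAN, M. L. and BRUMELLE, S. L. (1979). On the convergence of policy iteration in stationary dynamic programming. *Math. Operations Research* **4** 60–69.

[18] SETHI, D., ŠIŠKA, D. and ZHANG, Y. (2025). Entropy annealing for policy mirror descent in continuous time and space. *SIAM J. Control Optim.* **63**.

[19] TODOROV, E. (2009). Efficient computation of optimal actions. *Proc. Nat. Acad. Sci. USA* **106** 11478–11483.

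[20] VLADU, A. (2025). Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. *Proc. 57th ACM Symp. Theory of Computing.*

[21] YE, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Operations Research* **36** 593–603.
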